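# Gauss–Southwell-r: Linear Convergence and Worst-Case Complexity of Largest-Step Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze the Gauss–Southwell-r rule (GS-r), the greedy strategy for proximal coordinate descent which updates the coordinate that would move the most. Tseng and Yun (2009) left open whether it converges linearly under an error bound. We prove that it does when the smooth term is convex, and that otherwise its iterates need not converge at all. For strongly convex problems in dimension $n$, with condition number $\kappa$ in the $\ell_1$ norm, we show that the worst run needs $\Theta(n^2+\kappa)$ iterations per digit of accuracy. The rule thus keeps the speed of smooth greedy descent on ill-conditioned problems, but it can be slower than random selection by a factor of order $n$ on well-conditioned ones.

## 1. Greedy Selection for Non-Smooth Problems

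Many estimators in machine learning minimize the sum of a smooth loss and a separable convex penalty. Examples include the LASSO, non-negative least squares and the dual of the support vector machine. Coordinate descent suits these problems because each update is cheap, and greedy selection concentrates the updates on the coordinates that matter. A simple greedy strategy is to compute the update of every coordinate and apply the longest one. This is the Gauss–Southwell-r rule (GS-r). It requires no evaluation of the cost and is widely used for sparse coding and sparse regression (Li & Osher, 2009; Kavukcuoglu et al., 2010; Dhillon et al., 2011).

Convergence rates are known for several other strategies. Random selection was analyzed by Nesterov (2012) and, with a penalty, by Richtárik & Takáč (2014). Tseng & Yun (2009) proved linear convergence under an error bound for cyclic selection and for the GS-q rule, which maximizes the decrease of a quadratic model. Nutini et al. (2015) showed that, without a penalty, the speed of greedy selection is governed by the condition number $\kappa$ in the $\ell_1$ norm. Rates of this type were then obtained with a penalty by changing the algorithm. Song et al. (2017) update several coordinates at once, and Karimireddy et al. (2019) modify the steepest-subgradient rule for $\ell_1$ penalties and box constraints.

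These analyses do not cover GS-r. Tseng & Yun (2009) proved that its cluster points are stationary and asked whether their linear rate extends to it. Nutini et al. (2015) showed by example that the one-step contraction of GS-q fails for GS-r. The positive results we know of are asymptotic and concern polyhedral penalties (see Subsection 2.3). We are not aware of any rate for a general separable penalty, even when the loss is a strongly convex quadratic.

The present paper answers the question of Tseng and Yun. The answer is positive for convex losses, with blocks, variable metrics and line search, and it is negative for the non-convex losses that their theorem also allows. We then determine the worst-case speed of the rule on strongly convex problems. It gains a digit every $\mathcal O(n^2+\kappa)$ iterations for any separable convex penalty, and both terms are necessary.

Section 2 defines the algorithms and describes the obstacle to their analysis. Section 3 gives the convergence and complexity results, and Section 4 the matching lower bound. Complete proofs are in the appendices.

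## 2. Largest-Step Coordinate Descent (GS-r)

**Notations.** The canonical basis of $\mathbb R^n$ is $(e_i)$ and $\|\cdot\|$ is the Euclidean norm. The restriction of $x$ to a set of coordinates $J$ is $x_J$. For a proper closed convex function $\psi$, we write $\operatorname{prox}_\psi(u)=\arg\min_z \frac12\|z-u\|^2+\psi(z)$. A sequence converges *R-linearly* if its distance to its limit is $\mathcal O(q^k)$ for some $q<1$. It converges *Q-linearly* if this distance eventually shrinks by a factor $q$ at every iteration.

Subsection 2.1 presents the usual form of the algorithm and Subsection 2.2 the general form of Tseng and Yun. Subsection 2.3 relates our arguments to earlier work.

### 2.1. Proximal Coordinate Descent

We consider the problem
$$
\min_{x\in\mathbb R^n} F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i), \tag{1}
$$
where $f$ is continuously differentiable and each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. For a parameter $L>0$, the update of coordinate $i$ and the length of the largest update are
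$$
d_i(x)=\operatorname{prox}_{g_i/L}\Big(x_i-\tfrac1L\nabla_if(x)\Big)-x_i,\qquad \delta(x)=\max_i|d_i(x)|. \tag{2}
$$

> **Algorithm 1: GS-r coordinate descent**
>
> **Input:** $x^0\in\operatorname{dom}g$, parameter $\upsilon\in(0,1]$. For $k=0,1,\dots$
> 1. Choose any $i$ such that $|d_i(x^k)|\ge\upsilon\,\delta(x^k)$.
> 2. Set $x^{k+1}=x^k+d_i(x^k)e_i$.

A *run* is any sequence that the algorithm can produce. The rule is *exact* when $\upsilon=1$.

**Hidden cost.** The usual proofs show that each iteration removes a fixed fraction of the gap $F(x)-\min F$. This fails for GS-r. A coordinate at distance $\epsilon$ from a kink of its penalty can have an update of length $\epsilon$ and contribute an amount of order $\epsilon$ to the gap. The rule will prefer an update of length $2\epsilon$ elsewhere, which may gain only $\mathcal O(\epsilon^2)$. Almost all of the gap can thus sit on coordinates that the rule does not select.

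### 2.2. Block Coordinate Gradient Descent

Tseng & Yun (2009) allow the coordinates to be partitioned into $p$ blocks, with $g(x)=\sum_{b=1}^pg_b(x_b)$ and each $g_b$ proper, closed and convex. For a union of blocks $J$ and a symmetric matrix $H\succ0$, let
$$
d_H(x;J)=\underset{d:\ d_i=0\ \forall i\notin J}{\arg\min}\ \langle\nabla f(x),d\rangle+\tfrac12d^\top Hd+g(x+d).
$$
We omit $J$ when it contains all the coordinates. The residual is $r(x)=\|d_I(x)\|$ and the set of stationary points is $\bar X=\{x: r(x)=0\}$.

> **Algorithm 2: GS-r block descent with line search**
>
> **Input:** $x^0\in\operatorname{dom}g$; $\upsilon,\alpha_{\min}\in(0,1]$; $\beta,\sigma\in(0,1)$; $\gamma\in[0,1)$; $0<\underline\lambda\le1\le\bar\lambda$. For $k=0,1,\dots$
> 1. Choose $H_k$ symmetric and $D_k$ diagonal, with eigenvalues in $[\underline\lambda,\bar\lambda]$.
> 2. Choose a non-empty union of blocks $J_k$ with $\|d_{D_k}(x^k;J_k)\|_\infty\ge\upsilon\|d_{D_k}(x^k)\|_\infty$.
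> 3. Set $d^k=d_{H_k}(x^k;J_k)$ and $\Delta_k=\langle\nabla f(x^k),d^k\rangle+\gamma\,d^{k\top}H_kd^k+g(x^k+d^k)-g(x^k)$.
> 4. Starting from a trial step $\alpha\in[\alpha_{\min},1]$, multiply $\alpha$ by $\beta$ until $F(x^k+\alpha d^k)\le F(x^k)+\sigma\alpha\Delta_k$.
> 5. Set $x^{k+1}=x^k+\alpha d^k$.

### 2.3. Discussion

The closest positive result is due to Luo & Tseng (1992). They prove asymptotic linear convergence of exact coordinate minimization with a rule of this type, for box constraints and a structured convex loss. For piecewise-linear penalties, under a non-degeneracy condition, the active set is identified in finite time and the smooth analysis then applies (see Nutini et al., 2015, Section 8.1 of the arXiv version). Neither argument extends to general penalties.

The error-bound method of Luo & Tseng (1993) and Tseng & Yun (2009) compares the decrease in one iteration to the whole gap. We use their basic estimates, which are proved again in Appendix B, but we replace the gap by *partial costs* in which some of the penalties are left out. The updates then interfere through the smooth term. Moreau et al. (2018, Proposition 1) control the interference of two concurrent LASSO updates by square roots of cost variations, and Lemma A.2 uses a bound of the same kind.

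Our lower bound contains a block whose Hessian is $I+\mathbf 1\mathbf 1^\top$. Sun & Ye (2021) used matrices of this family to separate cyclic from random selection. Greedy selection is fast on their smooth instances, and in our construction the slowdown comes from the penalties.

## 3. Properties of GS-r

**Convergence of GS-r.** We first consider the general algorithm.

**Theorem 1.** *Assume that:*

- **H1.** *$\nabla f$ is Lipschitz continuous on $\operatorname{dom}g$.*
- **H2.** *$\bar X\neq\emptyset$ and, for every $\zeta$, there are $\tau,\epsilon>0$ such that $\operatorname{dist}(x,\bar X)\le\tau\,r(x)$ whenever $F(x)\le\zeta$ and $r(x)\le\epsilon$. The distance between stationary points with different costs is bounded away from zero.*
- **H3.** *$f$ is convex.*

*Then every run of Algorithm 2 converges R-linearly to a minimizer of $F$. The costs $F(x^k)$ also converge R-linearly if the blocks are single coordinates, or if $g$ is Lipschitz on bounded subsets of its domain.*

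Hypotheses H1 and H2 are those under which Tseng and Yun prove the linear convergence of GS-q. They do not require a unique solution. For instance, they hold for the LASSO with any design matrix.

For GS-q, the costs converge Q-linearly. This cannot be obtained for GS-r. Take $f=y^2/2$, $g=|x|$, identity matrices, trial step $1/2$ and $\sigma\le3/4$. From $(x,y)=(1,2/3)$, the exact rule halves the two coordinates in turn, and the ratio of successive costs tends to $1$ along the updates of $y$.

**Proof sketch for Theorem 1.** After subtracting linear terms, the gap is the sum of a non-negative smooth part and one non-negative penalty per block. Let $E_j$ be the sum of the smooth part, the $j$ smallest penalties and a small multiple of $r^2$. If the largest penalty involved in an iteration has rank $j$, then $E_j$ contracts, the $E_l$ with $l>j$ do not increase, and the others grow by a bounded factor. A product of the $E_j$ with rapidly increasing exponents therefore contracts at every iteration. Appendix C.1 gives the details. ∎

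Hypothesis H3 is not needed for GS-q, but it cannot be dropped here.

**Proposition 1.** *Consider Algorithm 2 with $\upsilon=1$, $H_k=D_k=I$ and one coordinate per iteration. Each of the following occurs on a problem which satisfies H1 and H2 and whose stationary points are all global minimizers.*

1. *With $n=2$ and trial step $1$, the iterates converge to a point $x^*$, and $k\|x^k-x^*\|\to1$.*
2. *With $n=3$, trial step $1/2$, $f$ quadratic and $g$ the indicator of a box, the iterates do not converge.*

The examples are given in Appendix C.2.

**Complexity of GS-r.** The rate given by the proof of Theorem 1 degrades exponentially with the number of blocks. For Algorithm 1, we obtain sharp bounds under the standard hypotheses:

- **H4.** $f$ is convex and $|\nabla_if(x+te_i)-\nabla_if(x)|\le L|t|$ for all $x,i,t$.
- **H5.** $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac{\mu_1}2\|z-x\|_1^2$ for all $x,z$, with $\mu_1>0$.

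We write $\kappa=L/\mu_1$ and $K=2(2n+\sqrt\kappa)^2$. The main estimate says that the largest update available at one point controls the whole future of the algorithm, however much cost is hidden at that point.

**Proposition 2.** *Assume H4. Let $(x^j)$ be generated from $x^0\in\operatorname{dom}g$ by the updates (2), applied one at a time in an arbitrary order, and let $\delta=\delta(x^0)$.*

1. *Under H5, $\ \sum_{j\ge0}\|x^{j+1}-x^j\|^2\le K\delta^2$ and $\sup_j\|x^j-x^0\|_1\le K\delta$.*
2. *If $\sup_j\|x^j-x^0\|_1\le R$, then $\ \sum_{j\ge0}\|x^{j+1}-x^j\|^2\le8R\delta+10n^2\delta^2$.*

**Theorem 2.** *Under H4 and H5, every run of Algorithm 1 satisfies*
$$
\|x^k-x^*\|_1\le\frac{3K^{3/2}}{\upsilon}\Big(1-\frac{\upsilon^2}K\Big)^{k/2}\|x^0-x^*\|_1,
$$
*where $x^*$ is the solution of (1).*

None of these constants depends on the penalties. Proposition 2 also gives a bound without strong convexity.

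**Corollary 1.** *Assume H4 and that $\{F\le F(x^0)\}$ has $\ell_1$-diameter at most $R$. For $0<\epsilon<\delta(x^0)$, Algorithm 1 reaches a point with $\delta(x^k)\le\epsilon$ in at most*
$$
\upsilon^{-2}\Big(32R/\epsilon+40n^2\big\lceil\log_2(\delta(x^0)/\epsilon)\big\rceil\Big)
$$
*iterations.*

**Proof sketch for Theorem 2.** We follow a partial cost which counts the penalty of a coordinate only after its first update. Later updates decrease this cost by half their squared length. A first update can increase it, but only by $\delta$ times the change in the corresponding partial derivative. This change is bounded by a square root of the smooth part of the cost, and there are at most $n$ first updates. This gives Proposition 2. With GS-r, the next step is then a fraction at least $\upsilon^2/K$ of the sum of all remaining squared steps, so this sum decreases geometrically. See Appendix D. ∎

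When $\kappa\ge n^2$, the exact rule gains a digit every $\mathcal O(\kappa)$ iterations, like greedy descent without a penalty. If $f$ is $\mu$-strongly convex for the Euclidean norm, we can take $\kappa=nL/\mu$. Random selection and GS-q need $\mathcal O(nL/\mu)$ iterations per digit (Richtárik & Takáč, 2014; Nutini et al., 2015), so GS-r matches this guarantee as soon as $L/\mu\ge n$.

## 4. Worst-Case Instances

The term $n^2$ is necessary, and it can be paid again for every digit. In the instances below, $f(x)=\frac12x^\top Qx$ with $Q\succeq I$ and $Q_{ii}=L=2$. Each update is therefore an exact minimization along one coordinate, and H5 holds with $\kappa=2n$. Random selection and GS-q gain a digit on these instances every $\mathcal O(n)$ iterations.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$.*

1. *There is such an instance and a run of the exact rule with $x^0\ne x^*$ and*
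$$
\|x^k-x^*\|_1\ge c\,e^{-Ck/n^2}\|x^0-x^*\|_1\quad\text{for all }k.
$$
2. *There is such an instance and a starting point from which every run of the exact rule satisfies*
$$
\liminf_{k\to\infty}\|x^k-x^*\|_1^{1/k}\ge1-Cn^{-3/2}.
$$

The run in the first statement resolves ties in a prescribed order. It is also a run for every $\upsilon<1$. The second statement shows that a polynomial slowdown remains however the ties are resolved.

**Corollary 2.** *Let $\varrho$ be the supremum of $\limsup_k\|x^k-x^*\|_1^{1/k}$ over all runs of Algorithm 1 on problems in dimension $n$ that satisfy H4 and H5 with $L/\mu_1=\kappa$. For $n$ large and $\kappa\ge2n$,*
$$
\frac{\upsilon^2}{20(n^2+\kappa)}\le1-\varrho\le\frac{C'}{n^2+\kappa},
$$
*where $C'$ is an absolute constant.*

**Proof sketch for Theorem 3.** Consider $m$ coordinates which can each jump between two levels and which interact through their sum. All the jumps have the same length, so the rule cannot distinguish a useful jump from an almost useless one. With staggered thresholds, the coordinates can be swept back and forth in passes of lengths $m,m-2,m-4,\dots$, which takes at least $m^2/4$ iterations. Three further groups of $\mathcal O(m)$ coordinates act as a clock which restarts the sweeps at a scale smaller by a constant factor.

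For the second statement, the same clock drags a group of unpenalized coordinates over a distance of order $\sqrt n$ times the current step. Greedy selection forces each of them to cover this distance in small steps. Both constructions are in Appendix E. ∎

## 5. Conclusion

We showed that, under the hypotheses of Tseng and Yun, largest-step coordinate descent converges linearly for convex losses and can fail to converge for non-convex ones. On strongly convex problems, its worst run needs $\Theta(n^2+\kappa)$ iterations per digit for every fixed $\upsilon$. The lower bound of order $n^2$ uses the freedom that the rule leaves between updates of equal or comparable length. If $\upsilon=1$ and ties are resolved by the smallest index, our results only place the complexity of well-conditioned problems between $n^{3/2}$ and $n^2$. The exact exponent for this variant remains open.

---

# Supplementary Materials

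## A. Computation for the Partial Cost

In this appendix and in Appendix D, we assume H4. Dividing $F$ by $L$ changes neither the updates nor $\kappa$, so we take $L=1$. Let
$$
B(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge0.
$$

**Lemma A.1.** *For all $x,z$, we have $\|\nabla f(z)-\nabla f(x)\|_\infty^2\le2B(z,x)$ and $\|\nabla f(z)-\nabla f(x)\|_\infty\le\|z-x\|_1$.*

*Proof.* Let $\eta=\nabla f(z)-\nabla f(x)$. By H4, $0\le B(z-\eta_ie_i,x)\le B(z,x)-\eta_i^2/2$, which is the first claim. Exchanging $x$ and $z$ and adding gives
$$
\|\eta\|_\infty^2\le B(z,x)+B(x,z)=\langle\eta,z-x\rangle\le\|\eta\|_\infty\|z-x\|_1. \qquad ∎
$$

Consider a sequence as in Proposition 2. Write $x=x^0$, $d=(d_i(x))_i$, $\delta=\|d\|_\infty$ and $y=x+d$. Define
$$
\tilde f(z)=B(z,x)-\langle d,z-x\rangle,\qquad
\tilde g_i(t)=g_i(t)-g_i(y_i)+(\nabla_if(x)+d_i)(t-y_i).
$$
The optimality condition for (2) is $-\nabla_if(x)-d_i\in\partial g_i(y_i)$. Hence $\tilde g_i\ge0$ and $\tilde g_i(y_i)=0$. Up to constants, we have only moved a linear term from $f$ to $g$, so $(\tilde f,\tilde g)$ defines the same updates as $(f,g)$.

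Let $U_j$ be the set of coordinates selected before iteration $j$. The partial cost is
$$
\Phi_j=\tilde f(x^j)+\sum_{i\in U_j}\tilde g_i(x^j_i),\qquad \Phi_0=0.
$$

**Lemma A.2.** *Suppose that iteration $j$ selects $i$, with $x^{j+1}=x^j+he_i$. Then*
$$
\Phi_{j+1}-\Phi_j\le
\begin{cases}
-h^2/2&\text{if }i\in U_j,\\
-h^2/4+\delta\sqrt{2B(x^j,x)}&\text{if }i\notin U_j.
\end{cases}
$$

*Proof.* The step $h$ minimizes the $1$-strongly convex function
$$
\psi(t)=\nabla_i\tilde f(x^j)\,t+\tfrac12t^2+\tilde g_i(x_i^j+t).
$$
With H4, this gives, for every $t$,
$$
\tilde f(x^{j+1})-\tilde f(x^j)+\tilde g_i(x_i^{j+1})\le\psi(h)\le\psi(t)-\tfrac12(t-h)^2. \tag{3}
$$
If $i\in U_j$, take $t=0$ and subtract $\psi(0)=\tilde g_i(x_i^j)$.

If $i\notin U_j$, the left-hand side of (3) is $\Phi_{j+1}-\Phi_j$, and $x_i^j=x_i$. Take $t=d_i$ and let $\eta=\nabla_if(x^j)-\nabla_if(x)$. Since $\nabla_i\tilde f(x^j)=\eta-d_i$ and $\tilde g_i(y_i)=0$,
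$$
\Phi_{j+1}-\Phi_j\le\eta d_i-\tfrac12d_i^2-\tfrac12(d_i-h)^2\le|\eta|\delta-\tfrac14h^2.
$$
Lemma A.1 bounds $|\eta|$. ∎

## B. Intermediate Results

This appendix concerns Algorithm 2. Let $r_k=r(x^k)$ and $G_k=F(x^k)-F(x^{k+1})$, and let $L_f>0$ be a Lipschitz constant in H1. Here and in Appendix C.1, $C$ denotes constants that do not depend on $k$. For a union of blocks $J$, we write $g_J$ for the sum of the corresponding penalties.

**Lemma B.1.** *Under H1,*
$$
\|d^k\|\le Cr_k,\qquad r_{k+1}\le Cr_k,\qquad r_k^2+|\Delta_k|\le CG_k.
$$

*Proof.* The vector $d=d_H(x;J)$ satisfies
$$
-(\nabla f(x)+Hd)_J\in\partial g_J(x_J+d_J). \tag{4}
$$
Let $d'=d_{H'}(x;J)$, where $H$ and $H'$ have eigenvalues in $[\underline\lambda,\bar\lambda]$. The monotonicity of $\partial g_J$ gives $\langle Hd-H'd',d'-d\rangle\ge0$, so
$$
\underline\lambda\|d'\|^2\le d^\top Hd+d'^\top H'd'\le d^\top(H+H')d'\le2\bar\lambda\|d\|\|d'\|.
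$$
Thus $\|d'\|\le\chi\|d\|$ with $\chi=2\bar\lambda/\underline\lambda$. By separability, $d_I(x;J)$ agrees with $d_I(x)$ on $J$, and so $\|d^k\|\le\chi r_k$. The selection rule gives the converse bound
$$
r_k\le\chi\|d_{D_k}(x^k)\|\le\frac{\chi\sqrt n}\upsilon\|d_{D_k}(x^k;J_k)\|\le\frac{\chi^2\sqrt n}\upsilon\|d^k\|. \tag{5}
$$
The map $d_I(x)=\operatorname{prox}_g(x-\nabla f(x))-x$ is $(2+L_f)$-Lipschitz on $\operatorname{dom}g$, and $\|x^{k+1}-x^k\|\le\|d^k\|$. This proves the second inequality.

By (4), $g(x^k)-g(x^k+d^k)\ge\langle\nabla f(x^k)+H_kd^k,d^k\rangle$. Therefore
$$
\Delta_k\le-(1-\gamma)\underline\lambda\|d^k\|^2. \tag{6}
$$
For $\alpha\in(0,1]$, H1 and the convexity of $g$ give
$$
F(x^k+\alpha d^k)-F(x^k)\le\alpha\Delta_k+\tfrac12L_f\alpha^2\|d^k\|^2.
$$
The line search thus accepts any such $\alpha$ below $\bar\alpha=2(1-\sigma)(1-\gamma)\underline\lambda/L_f$. Hence $G_k\ge\sigma\min(\alpha_{\min},\beta\bar\alpha)|\Delta_k|$. Together with (5) and (6), this proves the third inequality. ∎

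## C. Proof of Convergence for GS-r

### C.1. Proof of Theorem 1

**Splitting the gap.** By H3, $\bar X$ is the set of minimizers of $F$, and it is closed. Fix $\bar x\in\bar X$ and define
$$
\hat f(x)=f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle,\qquad
\hat g_b(x_b)=g_b(x_b)-g_b(\bar x_b)+\langle\nabla_bf(\bar x),x_b-\bar x_b\rangle.
$$
These convex functions are non-negative and their sum is $F-\min F$. They therefore all vanish on $\bar X$. Every point of $\bar X$ minimizes $\hat f$, so $\nabla\hat f=0$ on $\bar X$.

Since $\sum_kG_k<\infty$, Lemma B.1 gives $r_k\to0$. By H2, there is $k_0$ such that, for each $k\ge k_0$, some $\bar x^k\in\bar X$ satisfies $\|x^k-\bar x^k\|\le\tau r_k$. From now on $k\ge k_0$. By H1,
$$
\hat f(x^k)\le Cr_k^2,\qquad\|\nabla\hat f(x^k)\|\le Cr_k. \tag{7}
$$

**The updated blocks.** Let $J=J_k$ and $y=x^k+d^k$. By (4), the vector $s=-(\nabla\hat f(x^k)+H_kd^k)_J$ belongs to $\partial\hat g_J(y_J)$. Both $\|s\|$ and $\|y-\bar x^k\|$ are at most $Cr_k$. Hence
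$$
\hat g_J(y_J)\le\hat g_J(\bar x^k_J)+\langle s,y_J-\bar x^k_J\rangle\le Cr_k^2. \tag{8}
$$
We can rewrite $\Delta_k$ as
$$
\Delta_k=\langle\nabla\hat f(x^k),d^k\rangle+\gamma\,d^{k\top}H_kd^k+\hat g_J(y_J)-\hat g_J(x^k_J).
$$
Then (7), (8) and Lemma B.1 give
$$
\hat g_J(x^k_J)\le|\Delta_k|+Cr_k^2\le CG_k. \tag{9}
$$

**The partial costs.** By Lemma B.1, we can fix $\theta>0$ such that $\theta r_{k+1}^2\le G_k/2$ for all $k$. For $j=1,\dots,p$, define
$$
E_j^k=\theta r_k^2+\hat f(x^k)+\min_{|S|=j}\sum_{b\in S}\hat g_b(x_b^k),
$$
where $S$ ranges over sets of blocks. At iteration $k$, sort the blocks by non-decreasing $\hat g_b(x_b^k)$ and let $S_j$ contain the first $j$ of them. Let $j^*$ be the largest rank of a block of $J_k$. We bound $E_j^{k+1}$ by using the set $S_j$ in the minimum.

- If $j\ge j^*$, then $S_j$ contains all the updated blocks, so $\hat f+\sum_{b\in S_j}\hat g_b$ decreases by exactly $G_k$. Thus $E_j^{k+1}\le E_j^k-G_k/2$.
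- The block of rank $j^*$ is updated, so $\sum_{b\in S_{j^*}}\hat g_b(x_b^k)\le p\,\hat g_J(x_J^k)$. By (7), (9) and Lemma B.1, $E_{j^*}^k\le CG_k$. With the previous point, $E_{j^*}^{k+1}\le qE_{j^*}^k$ for a constant $q\in(0,1)$.
- By convexity, $\hat g_b(x_b^{k+1})\le\hat g_b(x_b^k)+\hat g_b(y_b)$ for each updated block. Using (8), (7) at $k+1$ and $r_{k+1}\le Cr_k$, we get $E_j^{k+1}\le E_j^k+Cr_k^2\le\Lambda E_j^k$ for every $j$, with $\Lambda=1+C/\theta$.

Choose an integer $W\ge1$ with $\Lambda\le q^{-W}$. Let $w_j=(W+1)^{j-1}$ and $\Psi_k=\prod_{j=1}^p(E_j^k)^{w_j}$. Since $W\sum_{j<j^*}w_j=w_{j^*}-1$, the three estimates give
$$
\Psi_{k+1}\le q^{w_{j^*}}\,q^{-(w_{j^*}-1)}\,\Psi_k=q\,\Psi_k.
$$
As $\Psi_k\ge(\theta r_k^2)^{w_1+\dots+w_p}$, the residuals converge R-linearly to $0$. The bound $\|x^{k+1}-x^k\|\le Cr_k$ then shows that $x^k$ converges R-linearly. Its limit $x^*$ is in $\bar X$ because $\operatorname{dist}(x^k,\bar X)\to0$.

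**The costs.** By (7), it suffices to show that $\sum_b\hat g_b(x_b^k)\le C\|x^k-x^*\|$. This is immediate when $g$ is Lipschitz on bounded subsets of its domain. If the block $b$ is a single coordinate, convexity shows that $\hat g_b(t)/|t-x_b^*|$ is non-decreasing as $t$ moves away from $x_b^*$ on either side. The convergent sequence $(x_b^k)$ has a farthest term on each side that it visits, and this term is in $\operatorname{dom}g_b$. The ratio is thus bounded along the sequence. ∎

### C.2. Proof of Proposition 1

In both examples, $f$ is a polynomial and $\operatorname{dom}g$ is a box, so H1 holds.

**Sublinear convergence.** Let
$$
f(x,y)=\tfrac13y^3-xy,\qquad g(x,y)=\tfrac23x^{3/2}\ \text{ on }[0,1]^2,
$$
with $g=+\infty$ elsewhere. By Young's inequality, $F\ge0$, with equality exactly on the arc $x=y^2$.

At a point $(x,y)$ of the square, the update of the first coordinate leads to the solution $t\in[0,1]$ of $t+\sqrt t=x+y$. The point $(t,\sqrt t)$ is on the arc, and $|\sqrt t-y|=|t-x|\le r(x,y)$. The distance to the arc is thus at most $\sqrt2\,r(x,y)$. It follows that $\bar X$ is this arc and that H2 holds.

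Consider a point $(0,y)$ with $0<y\le1-\sigma$. The update of the second coordinate is $-y^2$. The update of the first one is $t<y^2$, because $t+\sqrt t=y$. The rule therefore selects the second coordinate. The unit step is accepted since
$$
F(0,y-y^2)-F(0,y)=-y^4+y^5-\tfrac13y^6\le-\sigma y^4\le\sigma(\gamma-1)y^4=\sigma\Delta.
$$
From such a point, the iterates are $(0,y_k)$ with $y_{k+1}=y_k-y_k^2$. Then $y_k\to0$ and $1/y_{k+1}-1/y_k=1/(1-y_k)\to1$, so $ky_k\to1$.

**Non-convergence.** Let $g$ be the indicator of $[0,1]^3$ and
$$
f(x_1,x_2,y)=x_1(1+5y)+x_2(6-5y).
$$
The first two partial derivatives are at least $1$ on the cube, so the first two updates are $-x_1$ and $-x_2$. Hence $\bar X=\{0\}^2\times[0,1]$, on which $F$ takes its minimal value $0$, and $\operatorname{dist}(\cdot,\bar X)\le r$. Thus H2 holds. The trial step $1/2$ is always accepted because $f$ is affine in each coordinate.

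Start from $(3/4,1/2,1)$ and let $M=\max(x_1,x_2)$. Each iteration either moves $y$ or halves the larger of $x_1,x_2$. The halvings make $x_1/x_2$ alternate between $3/2$ and $3/4$, so $|\nabla_yf|=5|x_1-x_2|>M$ at all times.

Call *target* the endpoint $0$ if $x_1>x_2$, and the endpoint $1$ otherwise. The update of $y$ points to the target, and its length is the minimum of $|\nabla_yf|$ and the distance to the target. A halving can thus occur only when $y$ is within $M$ of the target. When $y$ is selected, it moves toward the target by at least $M/2$, which can only happen finitely many times in a row.

There are therefore infinitely many halvings, and $M\to0$. Each halving switches the target, so $\liminf y_k=0$ and $\limsup y_k=1$. ∎

## D. Proof of the Complexity Bounds

**Proof of Proposition 2.** Let $s_j=\sqrt{2B(x^j,x^0)}$. Fix a horizon $\ell$ and let $S=\max_{j\le\ell}s_j$. We have $\Phi_j\ge\tilde f(x^j)\ge s_j^2/2-\delta\|x^j-x^0\|_1$. The second case of Lemma A.2 occurs at most $n$ times. Summing this lemma gives, for all $j\le\ell$,
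$$
\tfrac12s_j^2-\delta\|x^j-x^0\|_1+\tfrac14\sum_{l<j}\|x^{l+1}-x^l\|^2\le n\delta S. \tag{10}
$$

Under H5, $\|x^j-x^0\|_1\le\sqrt\kappa\,s_j$. Applying (10) to an index with $s_j=S$ gives $S\le2\delta(n+\sqrt\kappa)$. In particular, $\|x^j-x^0\|_1\le2\sqrt\kappa(n+\sqrt\kappa)\delta\le K\delta$. Next, apply (10) with $j=\ell$ and use $s^2/2-\delta\sqrt\kappa\,s\ge-\kappa\delta^2/2$:
$$
\sum_{l<\ell}\|x^{l+1}-x^l\|^2\le2\kappa\delta^2+8n(n+\sqrt\kappa)\delta^2=K\delta^2.
$$

If instead $\|x^j-x^0\|_1\le R$, then (10) gives $S^2/2\le\delta R+n\delta S$, so $S\le2n\delta+\sqrt{2\delta R}$. Using $n\delta\sqrt{2\delta R}\le n^2\delta^2/2+\delta R$, we obtain
$$
\sum_{l<\ell}\|x^{l+1}-x^l\|^2\le4\delta R+4n\delta S\le8R\delta+10n^2\delta^2.
$$
In both cases, the horizon is arbitrary. ∎

**Proof of Theorem 2.** Let $\delta_k=\delta(x^k)$ and $T_k=\sum_{j\ge k}\|x^{j+1}-x^j\|^2$. Proposition 2, applied from $x^k$, gives $T_k\le K\delta_k^2$. The selection rule gives $T_k-T_{k+1}\ge\upsilon^2\delta_k^2$. Hence $T_{k+1}\le(1-\upsilon^2/K)T_k$ and
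$$
\upsilon^2\delta_k^2\le T_k\le(1-\upsilon^2/K)^kK\delta_0^2. \tag{11}
$$
The steps decay geometrically, so the iterates converge. The function $\delta$ is continuous, so it vanishes at the limit, which is therefore $x^*$. Proposition 2 then gives $\|x^k-x^*\|_1\le K\delta_k$.

Finally, $d_i(x^*)=0$ and the proximal map is non-expansive, so Lemma A.1 gives
$$
|d_i(x^0)|\le2|x_i^0-x_i^*|+|\nabla_if(x^0)-\nabla_if(x^*)|\le3\|x^0-x^*\|_1.
$$
These two bounds and (11) prove the theorem. ∎

**Proof of Corollary 1.** The cost does not increase, so the iterates stay in the sublevel set. Suppose that $\delta_k\le\eta$. Each $j\ge k$ with $\delta_j>\eta/2$ has a step longer than $\upsilon\eta/2$. By Proposition 2, there are at most $\upsilon^{-2}(32R/\eta+40n^2)$ such indices. Sum this bound over $\eta=2^l\epsilon$ for $1\le l\le\lceil\log_2(\delta_0/\epsilon)\rceil$. ∎

## E. Proof of the Lower Bounds

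### E.1. Response Functions

Give each coordinate a vector $v_i\in\mathbb R^2$ with $\|v_i\|\le1$. Set $Q_{ii}=2$ and $Q_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$. Then $Q$ is a Gram matrix plus a diagonal matrix with entries at least $1$, so $Q\succeq I$. With $f(x)=\frac12x^\top Qx$ and $L=2$, the update (2) reads
$$
x_i+d_i(x)=\phi_i(u_i),\qquad u_i=-\Big\langle v_i,\sum_{j\ne i}x_jv_j\Big\rangle,\qquad\phi_i(u)=\operatorname{prox}_{g_i/2}(u/2).
$$

A map from $\mathbb R$ to $\mathbb R$ is the proximal map of a proper closed convex function if and only if it is non-decreasing and $1$-Lipschitz (Combettes & Pesquet, 2007, Proposition 2.4). We can therefore define $g_i$ by choosing any non-decreasing $\frac12$-Lipschitz *response* $\phi_i$.

All our responses vanish at $0$, so $x^*=0$. All our starting values are in the range of $\phi_i$, hence in $\operatorname{dom}g_i$. To reach a given dimension, we add coordinates with $v_i=0$, $\phi_i=0$ and $x_i^0=0$, which never move.

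### E.2. The Clock

Let $\rho=1/8$ and $\omega_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$. Thus
$$
\langle\omega_k,\omega_{k+1}\rangle=\tfrac12,\qquad\langle\omega_k,\omega_{k+2}\rangle=-\tfrac12,\qquad\omega_{k+3}=-\omega_k.
$$
The clock consists of three groups $\mathcal A_0,\mathcal A_1,\mathcal A_2$ of $N$ coordinates each. The indices of the groups are taken modulo $3$.

For $j\in\{0,1,2\}$ and $i\in\mathcal A_j$, let $v_i=\omega_j$. The response $\phi_i$ is the odd continuous function such that
$$
\phi_i(u)=\rho^{k+3}\quad\text{on }[N\rho^{k+2},\,2N\rho^k],\quad\text{for every integer }k\equiv j \pmod 3,
$$
and which is affine between consecutive intervals. Its slopes lie in $[0,\frac1{6N}]$. Moreover $|\phi_i(u)|\le\rho|u|/N$, because this holds at the endpoints of the intervals.

We say that the clock is in *phase* $k$ if the following conditions hold.

- We have $x_iv_i=\rho^{k+1}\omega_{k+1}$ on $\mathcal A_{k+1}$ and $x_iv_i=\rho^{k+2}\omega_{k+2}$ on $\mathcal A_{k+2}$.
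- Each $i\in\mathcal A_k$ is either *pending*, with $x_iv_i=\rho^k\omega_k$, or *done*, with $x_iv_i=\rho^{k+3}\omega_{k+3}$.

Phase $k$ with all of $\mathcal A_k$ done is the same configuration as phase $k+1$ with all of $\mathcal A_{k+1}$ pending. The clock starts in phase $0$ with all of $\mathcal A_0$ pending. The *load* is the vector $\sum x_iv_i$, summed over the coordinates outside the clock. Let $h_k=(1+\rho^3)\rho^k$.

**Lemma E.1.** *Suppose that the clock is in phase $k$ and that the load has norm at most $2N\rho^{k+2}$. Then each pending coordinate has $|d_i|=h_k$, and its update makes it done. Every other coordinate of the clock has $|d_i|<\rho^k/2$.*

*Proof.* Every coordinate of the clock satisfies $|u_i|\le N\rho^k(1+\rho+3\rho^2)\le2N\rho^k$, so $|\phi_i(u_i)|\le2\rho^{k+1}$. If it is not pending, then $|x_i|\le\rho^{k+1}$ and $|d_i|\le3\rho^{k+1}<\rho^k/2$.

If $i$ is pending, write $v_i=\varepsilon\omega_k$ with $\varepsilon=\pm1$, so that $x_i=\varepsilon\rho^k$. The contributions of the three groups and of the load give
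$$
-\varepsilon u_i\ge N\rho^k\Big(-\rho^3+\frac\rho2-\frac{\rho^2}2-2\rho^2\Big)=\frac{11}8N\rho^{k+2}.
$$
Thus $-\varepsilon u_i\in[N\rho^{k+2},2N\rho^k]$ and $\phi_i(u_i)=-\varepsilon\rho^{k+3}$. ∎

The other coordinates will feel the clock through
$$
\nu=\Big\langle\omega_0,\sum_{i\in\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2}x_iv_i\Big\rangle.
$$
In phase $k$, we have $|\nu|\le2N\rho^k$. During phase $0$, $\nu$ decreases from $\nu_0=\frac{135}{128}N$ to $\frac{27}{512}N$.

### E.3. Proof of Theorem 3, First Statement

Let $m=4\lfloor n/772\rfloor$ and $N=64m$, so that $3N+m\le n$. We add to the clock $m$ coordinates $z_1,\dots,z_m$, called *sweepers*, with vector $-\omega_0$. The input of sweeper $i$ is $u_i=\nu-\sum_{j\ne i}z_j$.

Define the *high* and *low* levels
$$
z_+=\frac1{1-\rho^3}<2,\qquad z_-=\rho^6z_+,
$$
so that $z_+-z_-=h_0$. Let $u^\circ=\nu_0-(m-1)z_+$, which lies in $[65m,68m]$. On $[2N\rho^6,2N]$, define
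$$
\phi_i(u)=\begin{cases}z_-&\text{if }u\le u^\circ+(i-1)h_0,\\ z_+&\text{if }u\ge u^\circ+(i+1)h_0,\end{cases}
$$
with slope $\frac12$ in between. Both thresholds are inside the interval. Extend $\phi_i$ by $\phi_i(\rho^6u)=\rho^6\phi_i(u)$ for $u>0$ and by $\phi_i(u)=0$ for $u\le0$. Since $z_-=\rho^6z_+$, the extension is continuous, non-decreasing and $\frac12$-Lipschitz. All the sweepers start high.

**Admissible moves in phase 0.** Suppose that the clock is in phase $0$ and that each sweeper is high or low. The load has norm at most $2m=2N\rho^2$, so Lemma E.1 applies. The inputs of the sweepers lie in $[m,68m]\subset[2N\rho^6,2N]$, so their responses lie in $[z_-,z_+]$.

No update is therefore longer than $h_0$. The exact rule may select any pending coordinate, or any sweeper whose response is the opposite level.

**The sweeps.** We first leave the clock unchanged. If $\ell_i$ is the number of low sweepers other than $i$, then $u_i=u^\circ+\ell_ih_0$. A high sweeper may thus be lowered when $\ell_i\le i-1$, and a low sweeper may be raised when $\ell_i\ge i+1$.

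We perform rounds $s=0,\dots,m/4-1$. Round $s$ starts with the set of low sweepers equal to $\{m-2s+1,\dots,m\}$ and has two passes.

1. Lower $i=2s+1,\dots,m-2s$ in increasing order. At its turn, $\ell_i=2s+(i-2s-1)=i-1$.
2. Raise $i=m-2s-2,\dots,2s+1$ in decreasing order. At its turn, $\ell_i=(2s+2)+(i-2s-1)=i+1$.

All these moves are admissible, and they leave the starting configuration of round $s+1$. Their total number is $m+(m-2)+\dots+2\ge m^2/4$.

**Changing the scale.** We next update the $N$ pending coordinates. The inputs of the sweepers are now in $[m,4m]$, so all their responses equal $z_-$. We lower the sweepers that are still high.

We then go through phases $k=1,\dots,5$ by updating only pending coordinates. In these phases, the load has norm $mz_-\le2m\rho^6\le2N\rho^{k+2}$, so Lemma E.1 applies. The inputs of the sweepers are at most $2N\rho=16m<u^\circ$, so their responses lie in $[0,z_-]$. Their updates have length at most $z_-<h_k$, and the moves of the clock are admissible.

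At the end of phase $5$, the iterate equals $\rho^6x^0$. Let $P\ge m^2/4$ be the number of iterations used. Every response satisfies $\phi_i(\rho^6u)=\rho^6\phi_i(u)$, so $d_i(\rho^6x)=\rho^6d_i(x)$. The same $P$ selections can thus be repeated forever.

During the first $P$ iterations, every coordinate of $\mathcal A_0$ has magnitude at least $\rho^6$. Since $\|x^0\|_1\le2N$, the iterate $x^t$ satisfies
$$
\|x^t\|_1\ge N\rho^{6(\lfloor t/P\rfloor+1)}\ge\tfrac12\rho^6\,\rho^{24t/m^2}\,\|x^0\|_1.
$$
For $n\ge772$, we have $m\ge n/386$, which proves the statement. ∎

### E.4. Proof of Theorem 3, Second Statement

Let $N=\lfloor n/4\rfloor$, assume that $\sqrt N\ge1536$, and set $a=\rho/\sqrt N$. We add to the clock $N$ coordinates $z_1,\dots,z_N$, called *followers*, with vector $-a\omega_0$ and response $\phi(u)=u/2$. The input of follower $j$ is $a(\nu-a\sum_{l\ne j}z_l)$. Define
$$
\bar z=\frac{a\nu}{2+a^2(N-1)},\qquad\xi_j=z_j-\bar z.
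$$
The update of follower $j$ is
$$
d_j=-\xi_j-\frac{a^2}2\sum_{l\ne j}\xi_l,\qquad\text{so}\qquad|d_j+\xi_j|\le\frac{\|\xi\|_\infty}{128}. \tag{12}
$$

We start with $\xi=0$ and consider any run of the exact rule. We claim that, at every iteration, there is a $k$ such that the clock is in phase $k$, at least one coordinate is pending, and $\|\xi\|_\infty\le16\rho^k$.

Suppose that this holds at some iteration. The norm of the load is at most
$$
aN\big(|\bar z|+\|\xi\|_\infty\big)\le N\rho^{k+2}+2\sqrt N\rho^k\le2N\rho^{k+2}.
$$
By Lemma E.1, the rule selects either a follower or a pending coordinate.

- If it selects a follower, (12) shows that $\|\xi\|_\infty$ does not increase.
- If it selects a pending coordinate, the updates of all the followers have length at most $h_k$. By (12), $\|\xi\|_\infty\le\frac{128}{127}h_k$. The move changes $\bar z$ by at most $ah_k/2\le h_k/16$, so afterwards $\|\xi\|_\infty\le2\rho^k=16\rho^{k+1}$.

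The claim is thus preserved, including when the phase changes. By Theorem 2, the run converges to $0$, so every phase ends.

During a phase $k$ that is a multiple of $3$, $\nu$ changes by $Nh_k$ in absolute value. Hence $\bar z$ changes by at least $aN\rho^k/3=\sqrt N\rho^k/24$. Each follower must then travel at least
$$
\big(\sqrt N/24-32\big)\rho^k\ge\sqrt N\rho^k/48.
$$
By (12), its steps have length at most $17\rho^k$. This phase therefore lasts at least $N^{3/2}/816$ iterations.

At iteration $t$, the index of the phase is consequently at most $3+2448\,t/N^{3/2}$. In phase $k$, a pending coordinate gives $\|x^t\|_1\ge\rho^k$. It follows that
$$
\liminf_{t\to\infty}\|x^t\|_1^{1/t}\ge\rho^{2448/N^{3/2}}\ge1-Cn^{-3/2}. \qquad ∎
$$

### E.5. Proof of Corollary 2

Theorem 2 gives $\varrho\le1-\upsilon^2/(2K)$, and $2K\le20(n^2+\kappa)$ by the Cauchy–Schwarz inequality.

Conversely, the instance of Appendix E.3 satisfies H5 for every $\kappa\ge2n$, so $1-\varrho\le C/n^2$. Consider also $f(x)=\frac n{2\kappa}\|x\|^2$, $g=0$, $L=1$ and $x^0=(1,\dots,1)$. Each update multiplies one coordinate by $1-n/\kappa\ge e^{-2n/\kappa}$. The inequality of arithmetic and geometric means gives $\|x^k\|_1\ge ne^{-2k/\kappa}$, so $1-\varrho\le2/\kappa$. The two bounds imply $1-\varrho\le(C+2)/(n^2+\kappa)$. ∎
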